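\documentclass[11pt]{article}

\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]

\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}

\begin{document}
\title{How Much Altruism Does Sequential Learning Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the herding model with bounded private signals, selfish agents fail to learn the state, while agents who obey a suitable protocol succeed. We ask how much agents must care about their successors for learning to occur \emph{in equilibrium}. Each agent puts weight $1$ on being correct herself and weight $w_k$ on her $k$-th successor being correct. It is known that exponentially decaying weights are not enough.

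For decreasing weights, we prove that some equilibrium achieves asymptotic learning if and only if $\sum_k w_k=\infty$, as under hyperbolic discounting. The error probability of agent $n$ can then be $O(1/n)$, which is the best order available even to a planner. Learning also occurs in a deterministic equilibrium with strict incentives, and we show that such an equilibrium can have error $O(r_n)$ exactly when $\sum_n w_nr_n=\infty$. For agents with a finite horizon and weights of any shape, we find the exact threshold for learning, and show that randomization is almost always needed.
\end{abstract}

\section{Introduction}

A person who acts on her own information does a favor to everyone who watches her. In the standard model of sequential learning, agents $1,2,\ldots$ each receive a noisy binary signal about a state $\theta\in\{0,1\}$, see all earlier actions, and choose an action $a_n$ that they hope equals $\theta$. Selfish agents soon stop doing this favor~\cite{banerjee,bhw}. They join a herd, and the error probability $e_n=\Pr[a_n\ne\theta]$ stays bounded away from zero.

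Obedient agents can do much better. Cheng, Hann-Caruthers and Tamuz~\cite{cht} gave a deterministic protocol with $e_n\to0$, and Peres, R\'acz, Sly and Stuhl~\cite{prss} obtained $e_n=O(1/n)$ with a randomized one. Both protocols ask some agents to take an action that they are almost sure is wrong. The authors of~\cite{cht} therefore asked in which economic settings learning can be an equilibrium outcome.

The most direct way to align incentives is to let agents care about those who come after them, either out of altruism or because they hold a stake in the outcome. Suppose that agent $n$ has utility
\[
\sum_{k\ge0}w_k\,\one\{a_{n+k}=\theta\},\qquad w_0=1,\quad w_k\ge0 .
\]
(Divergent sums are compared by overtaking; see Section~\ref{sec:model}.) The known results for this model are negative: when $w_k$ decays exponentially, learning fails for every discount factor below one~\cite{sst,dot}. We show that the conclusion depends on the form of discounting, and we locate the boundary.

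\begin{theorem}\label{thm:main}
Suppose that $1>w_1\ge w_2\ge\cdots$.
\begin{enumerate}
\item If $\sum_kw_k<\infty$, then no equilibrium achieves asymptotic learning.
\item If $\sum_kw_k=\infty$, then some deterministic equilibrium achieves asymptotic learning, and some equilibrium with public randomization has $e_n=O(1/n)$.
\end{enumerate}
\end{theorem}

No protocol has $e_n=o(1/n)$. So either every equilibrium fails to learn, or the best one matches the order of the planner's optimum. Only the tail of the weights matters. Quasi-hyperbolic discounting~\cite{pp} never permits learning. Generalized hyperbolic discounting~\cite{lp}, $w_k=(1+ck)^{-\alpha}$, permits it exactly when $\alpha\le1$. The weights $w_k=\eps/k$ suffice for every $\eps\in(0,1)$.

Our fastest equilibrium relies on exact cancellations in the agents' payoffs. Call an equilibrium \emph{strict} if every deviation costs at least a fixed amount. The speed of strict equilibria is governed by a series test.

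\begin{theorem}\label{thm:strict}
Suppose that $1\ge w_1\ge w_2\ge\cdots$. Let $r_n$ be a non-increasing sequence with $r_n\to0$ and $\inf_n nr_n>0$. A strict equilibrium with $e_n=O(r_n)$ exists if and only if $\sum_nw_nr_n=\infty$. When one exists, it can be taken to be deterministic.
\end{theorem}

For example, when $w_k=(1+ck)^{-\alpha}$ with $0<\alpha<1$, strict equilibria attain error $O(n^{\alpha-1})$ and no better power of $n$.

Weights need not decrease: an agent may care about her children, who act a generation later, and not about the strangers in between. A finite amount of altruism can then be enough. The relevant quantity is a number $\Lambda(w)$ that we call the \emph{leverage} of the weights (Definition~\ref{def:leverage}). It does not depend on the signals.

\begin{theorem}\label{thm:finite}
Suppose that $w_k=0$ for all $k>K$. Some equilibrium achieves asymptotic learning if and only if $\Lambda(w)\ge1$, and in that case some equilibrium has $e_n=O(1/n)$. However, if $(w_1,\ldots,w_K)$ lies outside a finite union of hyperplanes, no deterministic equilibrium achieves asymptotic learning.
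\end{theorem}

For instance, learning is possible if $w_k=1/m$ for $m\le k<2m$ and no other successor gets any weight. The total weight on others is then $1$, and no smaller total ever suffices. The last part of the theorem shows that the derandomization of~\cite{cht} does not in general survive incentive constraints.

The difficulty behind all three results is the same. Once society is nearly certain of the state, an agent who goes against the herd loses almost a full unit of utility, and she must be repaid through the actions of her successors. One way to repay her is with information. Her report is rarely pivotal, so this requires infinite total weight and slow learning. The other way is for successors to make mistakes when she conforms. But these successors must in turn be deterred from conforming, by the threat of still more mistakes. The leverage measures whether such threats can support themselves.

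Our positive results concern the best equilibrium; herding remains an equilibrium for all weights. We leave open the case of summable weights with infinite support and $\Lambda(w)\ge1$, which cannot arise under the hypothesis of Theorem~\ref{thm:main}. We also do not know whether the rate $1/n$ in that theorem can always be reached deterministically. Finally, as in~\cite{cht,prss}, our constructions are for binary signals.

\subsection{Related Work}
Smith and S{\o}rensen~\cite{ss} showed that selfish agents who see all earlier actions learn if and only if signals are unbounded. With bounded signals, one can restore learning by changing who observes whom. This was done with random networks by Acemoglu et al.~\cite{adlo}, and recently with deterministic networks by Sugano~\cite{sugano} and Chen~\cite{chen}. Brandl, Huang and Jain~\cite{bhj} study the limits of transfers and disclosure policies. We keep full observation and use no transfers.

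The closest work is on forward-looking agents. Smith, S{\o}rensen and Tian~\cite{sst} treat exponential discounting as a problem of optimal experimentation, and show that cascades persist with bounded signals. Drakopoulos, Ozdaglar and Tsitsiklis~\cite{dot} prove that no equilibrium learns when exponential discounters observe a bounded number of predecessors. Ali and Kartik~\cite{ak} show that herding is an equilibrium for a class of collective preferences; our Lemma~\ref{lem:classical} is a version of their argument. See also~\cite{mz} for experiments on altruism, and~\cite{bha} for agents who have several chances to act. It is classical that a single decision maker who does not discount can learn~\cite{abhj}. With general weights our agents disagree about who should experiment, so the game is not a single-agent problem. To our knowledge, no learning equilibrium was known for agents who discount their successors, see all earlier actions, and have bounded signals.

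We borrow several ideas. Using past reports to select the next revealing agent is due to~\cite{cht}, and revealing with probability of order $1/n$ appears in~\cite{adlo,prss}. Truthful reporting under a statistically optimal decision rule is familiar from voting~\cite{ab,mclennan}. From repeated games we take the overtaking criterion~\cite{rubinstein}, punishments that restart~\cite{abreu}, and continuation play that makes a player indifferent whatever she believes~\cite{ev,piccione}.

\section{Model}\label{sec:model}

The state $\theta$ equals $1$ with prior probability $\mu_0\in(0,1)$. We write $\Pr_\theta$ and $\EE_\theta$ for conditioning on the state. Given $\theta$, the signals $s_n\in\{0,1\}$ are independent with $\Pr_\theta[s_n=1]=q_\theta$, where $0<q_0<q_1<1$. Let
\[
\ell_1=\log\frac{q_1}{q_0},\qquad \ell_0=\log\frac{1-q_0}{1-q_1},\qquad \Delta=\ell_0+\ell_1,
\]
\[
\delta=\min\{q_0,1-q_1\},\qquad \rho=\sqrt{q_0q_1}+\sqrt{(1-q_0)(1-q_1)}<1 .
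\]
Signal $1$ adds $\ell_1$ to the log-odds of state $1$, and signal $0$ subtracts $\ell_0$. Each signal has probability at least $\delta$ in each state.

Just before each agent acts, a public \emph{coin} is drawn uniformly from $[0,1]$, independently of everything else. A \emph{history} lists the coins and actions so far. A \emph{protocol} gives the probability that $a_n=1$ as a function of the history and $s_n$. It is \emph{deterministic} if it uses neither the coins nor private randomization. An agent \emph{reveals} if her rule is $a_n=s_n$, and her action is then called a \emph{report}. A protocol achieves \emph{asymptotic learning} if $e_n\to0$.

Every history carries a \emph{public belief} in $(0,1)$ that $\theta=1$. Coins do not change it, and actions of positive probability change it by Bayes' rule. An action of probability zero may shift the log-odds by any amount in $[-\ell_0,\ell_1]$, since it can convey no more than a signal. In our constructions such actions leave the belief unchanged. An agent combines the public belief with her signal to form her \emph{private belief} $\nu$.

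Given a history and a signal, let $U_N(a)$ be the expectation of $\sum_{k=0}^Nw_k\one\{a_{n+k}=\theta\}$ under agent $n$'s private belief, when she plays $a$ and her successors follow the protocol. The \emph{advantage} of $a$ is $\liminf_{N\to\infty}\big(U_N(a)-U_N(1-a)\big)$.

\begin{definition}[Equilibrium]
A protocol with its beliefs is an equilibrium if, after every history and signal, every action that it uses has nonnegative advantage. It is strict if these advantages are all at least some fixed $\eta>0$.
\end{definition}

For summable weights this is perfect Bayesian equilibrium. Our impossibility results allow both public and private randomization.

\begin{definition}[Leverage]\label{def:leverage}
A pattern is a random sequence $x=(x_1,\ldots,x_N)$ of bits, of any fixed finite length, with $x_k=0$ for $k>N$. Let
\[
V(x)=\EE\sum_{k\ge1}w_kx_k,\qquad
R(x)=\max\ \EE\Big[\sum_{j\ge1}w_jx_{k+j}\ \Big|\ x_1,\ldots,x_k\Big].
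\]
The maximum is over all prefixes $x_1,\ldots,x_k$ that have positive probability and end in $x_k=1$; it is $0$ if there are none. For summable weights, $\Lambda(w)=\sup_x\big(V(x)-R(x)\big)$.
\end{definition}

One should think of $x_k=1$ as a mistake by the $k$-th successor of some agent. Then $V$ is the harm that the pattern does to this agent, and $R$ is the most harm still awaiting anyone who makes one of the mistakes. Clearly $0\le\Lambda(w)\le\sum_{k\ge1}w_k$. In the example after Theorem~\ref{thm:finite}, the indicator of $\{m,\ldots,2m-1\}$ has $V=1$ and $R=0$.

\section{Three Facts about Protocols}

We begin with facts that involve no incentives. Let $H_n$ be the history up to and including $a_n$, let $\mu_n$ be its public belief, and let $\beta_n=\min\{\mu_n,1-\mu_n\}$. Then $\beta_n$ is a positive supermartingale and $\EE\beta_n\le e_n$.

\medskip\noindent{\bf Fact 1.} Under asymptotic learning, almost surely infinitely many agents use their signals. Moreover, learning fails if, for some $\eps>0$, every agent who faces a public belief of at least $1-\eps$ ignores her signal.

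\begin{proof}
Learning implies $\beta_n\to0$ almost surely, so the belief changes infinitely often. Also, the martingale $\mu_n$ converges to $1$ with probability $\mu_0$. This is impossible if it freezes on entering $[1-\eps,1)$.
\end{proof}

The next fact is a standard change of measure in the style of~\cite{lr}; compare~\cite{prss}.

\medskip\noindent{\bf Fact 2.} No protocol has $e_n=o(1/n)$.

\begin{proof}
Let $p_\theta$ be the probability that $a_n=1$ in state $\theta$, given the history that agent $n$ sees. The ratios $p_0/p_1$ and $(1-p_0)/(1-p_1)$ lie in $[\delta,1/\delta]$ when defined. Using $\log z\le z-1$ on the second ratio, the relative entropy of $\mathrm{Bernoulli}(p_0)$ with respect to $\mathrm{Bernoulli}(p_1)$ is at most $(\log(1/\delta)+\delta^{-2})p_0$. By the chain rule, the relative entropy $J_n$ of the law of $H_n$ in state $0$ with respect to its law in state $1$ is $O(e_1+\cdots+e_n)$. If $e_n=o(1/n)$, then $J_n=o(\log n)$. But the Bretagnolle--Huber inequality~\cite{bh} gives $\Pr_0[a_n=1]+\Pr_1[a_n=0]\ge\frac12e^{-J_n}=n^{-o(1)}$, a contradiction.
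\end{proof}

\noindent{\bf Fact 3.} Fix an integer $D\ge1$ and let $A=D/(1-\rho)$. Suppose that along the path of play each agent either reveals or ignores her signal. Suppose also that for all large $t$, given $H_t$, one of the agents $t+1,\ldots,t+D$ reveals with probability at least $A/(t+D)$. Then $\EE\beta_n=O(1/n)$. The same holds conditionally on any initial history.

\begin{proof}
Let $\Phi_n=\sqrt{\mu_n(1-\mu_n)}\ge\beta_n$. By Bayes' rule a report multiplies $\Phi$ by $\rho$ in conditional expectation, and other actions leave it unchanged. Considering the first report after date $t$, we get
\[
\EE[\Phi_{t+D}\mid H_t]\le\Big(1-\frac{(1-\rho)A}{t+D}\Big)\Phi_t=\frac{t}{t+D}\,\Phi_t .
\]
Hence $t\,\EE\Phi_t$ is bounded.
\end{proof}

\section{Our Deterministic Equilibrium}\label{sec:det}

In this section $w$ and $r$ are as in Theorem~\ref{thm:strict}, and $\sum_nw_nr_n=\infty$. One agent in each block will reveal, and the others will act on an initial segment of the reports. We let this segment grow slowly, so that every report remains pivotal often enough to be worth making truthfully.

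\paragraph{Who reveals.} Let $\lambda=1/\max\{1-\delta,\rho\}$, so that $1<\lambda<2$. Divide the agents into consecutive blocks $B_1,B_2,\ldots$ with $|B_j|=\lceil\lambda^j\rceil$. Let $n_j=\Theta(\lambda^j)$ be the last agent of $B_j$. Give each string in $\{0,1\}^{j-1}$ a mass equal to the sum of its probabilities, as a string of signals, in the two states. Assign the strings one at a time to an agent of $B_j$ who has received the least mass so far. The \emph{revealer} $\tau_j\in B_j$ is the agent assigned to the string formed by the first $j-1$ reports. All other agents are \emph{followers}.

\paragraph{What followers do.} Let $g_k$ be the more likely state given the first $k$ reports, with ties going to $1$. Let $b_k$ be its error probability when the reports are i.i.d.\ signals. The sequence $b_k$ is non-increasing, and
\begin{equation}\label{eq:b}
\delta b_k\le b_{k+1},\qquad b_k\le\rho^k .
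\end{equation}
The first bound holds because each signal has probability at least $\delta$ in each state. The second follows from the proof of Fact 3.

Let $L_0$ be the prior log-odds. The log-odds after $k$ reports lie in $L_0-k\ell_0+\Delta\ZZ$. Call $k$ \emph{good} if this set is at distance at least $\kappa=\frac12\min\{\ell_0,\ell_1\}$ from zero. Since $\ell_0$ is at distance $2\kappa$ from $\Delta\ZZ$, at least one of any two consecutive integers is good.

Let $k_j$ be the largest $k\in\{0,\ldots,j-1\}$ with $b_k\ge r_{n_j}$. Let $k(j,d)$ be the largest good integer in $[0,2^{-d}k_j]$. In either definition, use $0$ if there is no such integer. For each $d$, both sequences are non-decreasing in $j$ and tend to infinity. The protocol is
\[
a_n=\begin{cases}s_n&\text{if } n=\tau_j,\\ g_{k(j,d)}&\text{if } n\in B_j\setminus\{\tau_j\},\end{cases}
\]
where $d$ is the number of followers who have disobeyed so far. Disobedience thus makes society learn more slowly. The public belief is the posterior given all the reports.

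\begin{lemma}\label{lem:det}
This protocol has $e_n=O(r_n)$, and every action that it prescribes has advantage $+\infty$.
\end{lemma}

We need a bound on the error and an estimate of how often a report is pivotal.

\begin{lemma}\label{lem:deterror}
The protocol has $e_n=O(r_n)$.
\end{lemma}
\begin{proof}
The strings of length $j-1$ have total mass $2$, and each has mass at most $2\lambda^{1-j}$. So no agent of $B_j$ receives more than $2/|B_j|+2\lambda^{1-j}$. Given $\theta$ the reports are i.i.d., because each revealer is selected before her signal is drawn. Hence agent $n\in B_j$ is the revealer with probability $O(1/n)=O(r_n)$.

If $k_j=j-1$, then $b_{k_j}\le\rho^{j-1}=O(1/n_j)=O(r_{n_j})$. Otherwise $b_{k_j+1}<r_{n_j}$, and $b_{k_j}<r_{n_j}/\delta$ by~\eqref{eq:b}. Since $k(j,0)\ge k_j-1$, we conclude that $b_{k(j,0)}=O(r_{n_j})=O(r_n)$.
\end{proof}

\begin{lemma}\label{lem:pivot}
Fix the first $i$ reports and a number $\nu\in(0,1)$. Suppose that $\theta=1$ with probability $\nu$, and that the later reports are i.i.d.\ signals. The constants below may depend on these data, but not on $k$.
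\begin{enumerate}
\item $\Pr[g_k\ne\theta]=\Theta(b_k)$ as $k\to\infty$, and $b_k=e^{-(I+o(1))k}$ for some $I>0$.
\item Suppose that $\nu$ is the posterior given the $i$ reports. Then flipping the $i$-th report raises $\Pr[g_k\ne\theta]$ by at least $cb_k$ for all large good $k$, for some $c>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $g_k=1$ exactly when at least $u_k=\lceil(k\ell_0-L_0)/\Delta\rceil$ of the first $k$ reports are ones. The limit $u=\ell_0/\Delta$ of $u_k/k$ lies in $(q_0,q_1)$. Indeed, $\Delta(q_\theta-u)$ is the expected change in log-odds caused by a signal in state $\theta$, which is negative for $\theta=0$ and positive for $\theta=1$.

Let $f_k=\Pr[\mathrm{Bin}(k,q_0)=u_k]$. By Stirling's formula, $f_k=e^{-(I+o(1))k}$ with $I>0$. The likelihood ratio of the two states at the count $u_k$ is bounded above and below. Since $u\in(0,1)$, changing the number of trials or the count by a constant changes these binomial probabilities by a bounded factor. So for every fixed integer $m$ and both states,
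\begin{equation}\label{eq:local}
\Pr[\mathrm{Bin}(k-i,q_\theta)=u_k+m]=\Theta(f_k).
\end{equation}
Because $q_0<u<q_1$, these probabilities decay geometrically, uniformly in large $k$, as the count moves up from $u_k+m$ in state $0$ and as it moves down in state $1$. Hence $\Pr[g_k\ne\theta]=\Theta(f_k)$. The case $i=0$, $\nu=\mu_0$ gives $b_k=\Theta(f_k)$, which proves the first claim.

Flipping a report changes $g_k$ on exactly one value of the true count, namely $u_k$ or $u_k-1$. By~\eqref{eq:local} this event has probability $\Theta(b_k)$. On it, the true posterior favors the original value of $g_k$, with log-odds at least $\kappa$ when $k$ is good. So the flip raises the conditional error probability by at least $\tanh(\kappa/2)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:det}]
The error bound is Lemma~\ref{lem:deterror}. Fix an agent $n$, her signal, and a history with $d$ disobedient followers. For each later block $j$, let $\eps_j$ be her probability that the followers' action in $B_j$ is wrong if she obeys. Let $\eps'_j$ be the same probability if she deviates. Put $\gamma_j=b_{k(j,d)}$ if she is a revealer, and $\gamma_j=b_{k(j,d+1)}$ if she is a follower. There are constants $c,C>0$ such that for all large $j$,
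\begin{equation}\label{eq:gap}
\eps'_j-\eps_j\ge c\gamma_j,\qquad \eps'_j\le C\gamma_j .
\end{equation}
For a revealer this is Lemma~\ref{lem:pivot}. For a follower, the first part of that lemma gives $\eps'_j=\Theta(\gamma_j)$ and $\eps_j=\Theta(b_{k(j,d)})$. The latter is $o(\gamma_j)$, since $k(j,d)=2k(j,d+1)+O(1)\to\infty$.

Let $\Omega_j$, $\overline w_j$ and $\underline w_j$ be the sum, maximum and minimum of $w_{t-n}$ over $t\in B_j$. If she obeys, the expected weight of the mistakes in $B_j$ is
\[
\Omega_j\eps_j+\EE\big[w_{\tau_j-n}\one\{s_{\tau_j}\ne\theta\}\big]-\EE\big[w_{\tau_j-n}\one\{g\ne\theta\}\big],
\]
where $g$ is the followers' action. The same formula holds with $\eps'_j$ if she deviates. In both cases the middle term lies in $[\sigma\underline w_j,\sigma\overline w_j]$, where $\sigma$ is her probability that a fresh signal differs from $\theta$. By~\eqref{eq:gap}, for large $j$ the deviation costs her at least
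\[
c\,\Omega_j\gamma_j-C\,\overline w_j\gamma_j-(\overline w_j-\underline w_j)
\]
in block $j$. Since $w$ and $\gamma$ are non-increasing,
\[
\sum_j(\overline w_j-\underline w_j)\le1,\qquad \overline w_j\gamma_j\le\frac{\Omega_{j-1}\gamma_{j-1}}{|B_{j-1}|}.
\]
A final incomplete block contributes at least $-2$, as each of the two continuations has at most one revealer in it. So the cost of deviating, up to any date in $B_{J+1}$, is at least $\frac c2\sum_{j\le J}\Omega_j\gamma_j-O(1)$.

It remains to check that this sum diverges. For large $j$ we have $\gamma_j\ge b_{k_j}\ge r_{n_j}$. Also $\Omega_j\ge\Omega_{j+1}/2$, because $|B_{j+1}|\le2|B_j|$. Therefore $\Omega_j\gamma_j\ge\frac12\sum_{t\in B_{j+1}}w_tr_t$, and $\sum_tw_tr_t=\infty$.
\end{proof}

The protocol depends on the weights only through the choice of $r$. It therefore remains an equilibrium when different agents have different weights, provided that each agent's weights are non-increasing and satisfy $\sum_nw_nr_n=\infty$.

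\section{Our Fast Equilibrium}

Now assume only that $\sum_kw_k=\infty$; the weights need not be monotone. When learning is fast, a report may be worth very little. We therefore have the successors of a revealer cancel her private stake exactly, so that any informational benefit, however small, decides her choice.

Choose $K$ with $v=w_1+\cdots+w_K\ge1$, and let $D=K+1$ and $A=D/(1-\rho)$. The \emph{main phase} is as follows.
\begin{itemize}
\item If $n$ is a multiple of $D$, the coin makes agent $n$ a \emph{revealer} with probability $\min\{1,A/n\}$.
\item The $K$ agents after a revealer $n$ are \emph{hedgers}. They all take one action, chosen by the next coin. It is $1-a_n$ with probability $\frac12+\frac1{2v}$, and $a_n$ otherwise.
\item Every other agent is a \emph{follower}. She plays the more likely state under the public belief, with ties going to $1$.
\end{itemize}

If a hedger or follower disobeys, play moves forever to the \emph{noise phase}. This phase keeps a list of probabilities $\pi_t$, initially all $\frac12$. The coin tells agent $t$ to play $1$ with probability $\pi_t$, and $0$ otherwise. Suppose that she is told to play $a$ and disobeys. We then choose a finite set $T$ of later dates $u$ with $\pi_u=\frac12$, such that $v'=\sum_{u\in T}w_{u-t}\ge2$. At each date in $T$ we raise the probability of $a$ to $\frac12+\frac1{v'}$. Such a set exists, because the weights are not summable and only finitely many entries of the list have been changed.

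\begin{lemma}\label{lem:fast}
If $\sum_kw_k=\infty$, this protocol is an equilibrium with $e_n=O(1/n)$.
\end{lemma}
\begin{proof}
Agent $n$ is a revealer or hedger with probability $O(1/n)$. A follower errs with conditional probability $\beta_{n-1}$. So Fact 3 gives $e_n=O(1/n)$, and the same bound holds conditionally on any history in the main phase. We check incentives in three cases.
\begin{enumerate}
\item \emph{The noise phase.} By disobeying, an agent removes weight $1$ from action $a$ and adds expected weight $v'\cdot\frac1{v'}=1$ to it. No action in this phase depends on the state. She is therefore indifferent in each state.

\item \emph{Hedgers and followers.} If such an agent obeys, the error probability of her $k$-th successor tends to zero. This remains true given her signal, which has probability at least $\delta$. If she disobeys, each successor errs with probability $\frac12$. Since $\sum_kw_k=\infty$, obeying has advantage $+\infty$.

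\item \emph{Revealers.} Fix the state. A revealer's expected utility from her own action and those of her hedgers is
\[
1+v\Big(\frac12-\frac1{2v}\Big)\ \text{ if } a_n=\theta,\qquad v\Big(\frac12+\frac1{2v}\Big)\ \text{ if } a_n\ne\theta .
\]
These are equal. The roles of later agents depend only on the coins, and the actions of later revealers and hedgers do not depend on $a_n$. Now condition on the coins and consider a later follower. If $a_n=s_n$, that follower plays the most likely state given the history, $s_n$, and the reports made in between. If $a_n\ne s_n$, she plays some other function of the same data, which cannot be correct more often. Hence $U_N(s_n)\ge U_N(1-s_n)$ for all $N\ge K$.\qedhere
\end{enumerate}
\end{proof}

\section{When Learning Is Impossible}

Theorems~\ref{thm:main} and~\ref{thm:strict} follow from the constructions above and two impossibility lemmas. The first looks at the worst continuation that can follow a nearly certain public belief. If the leverage is below one, the agents who make the mistakes in that continuation would refuse to make them.

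\begin{lemma}\label{lem:no}
If $S=\sum_kw_k<\infty$ and $\Lambda(w)<1$, then no equilibrium achieves asymptotic learning.
\end{lemma}
\begin{proof}
Fix an equilibrium and $0<\eps<(1-\Lambda(w))/3$. For a history $h$, on or off the path of play, that ends with the action of agent $n$, let
\[
Z(h)=\EE_1\Big[\sum_{k\ge1}w_k\one\{a_{n+k}=0\}\ \Big|\ h\Big]\in[0,S].
\]
Let $M(y)$ be the supremum of $Z(h)$ over such histories with public log-odds at least $y$, or $0$ if there are none. This is non-increasing in $y$. Let $M=\lim_{y\to\infty}M(y)$.

Suppose that an agent sees a history $h$ with log-odds at least $y$, and that for some signal she plays $0$ with positive probability. Her private belief satisfies $(1-\nu)/\nu\le e^{\ell_0-y}$. In state $1$, the expected weight of the mistakes she faces is $1+Z(h,0)$ if she plays $0$, and $Z(h,1)$ if she plays $1$. In state $0$ it lies in $[0,S]$. Since action $0$ is optimal for her,
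\[
1+Z(h,0)\le Z(h,1)+Se^{\ell_0-y}\le M(y-\ell_0)+Se^{\ell_0-y}.
\]
Fix $y$ so large that the right side is at most $M+\eps$. Then every such agent has
\begin{equation}\label{eq:ic}
Z(h,0)\le M-1+\eps .
\end{equation}
If $M-1+\eps<0$, no such agent exists, and learning fails by Fact 1.

Suppose instead that $M\ge1-\eps>0$. Choose $N$ with $\sum_{k>N}w_k\le\eps$. Choose a history $h^*$, ending with some agent $n$, that has log-odds at least $y+N\ell_0$ and $Z(h^*)\ge M-\eps$. Consider the pattern $x_k=\one\{a_{n+k}=0\}$, $1\le k\le N$, under $\Pr_1[\,\cdot\mid h^*]$. It has $V(x)\ge M-2\eps$. The log-odds stay at least $y$ for these $N$ steps, so~\eqref{eq:ic} applies whenever $x_k=1$. Averaging over the coins gives $R(x)\le M-1+\eps$. Thus $\Lambda(w)\ge V(x)-R(x)\ge1-3\eps$, contrary to the choice of $\eps$.
\end{proof}

This proof uses only that the signals have bounded likelihood ratios, and not that they are binary.

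The second lemma rests on a different observation. Near certainty, the two signals lead to almost the same private belief. They can produce strictly opposite preferences only if a great deal is still at stake.

\begin{lemma}\label{lem:nostrict}
Let $w$ and $r$ be as in Theorem~\ref{thm:strict}. If $\sum_nw_nr_n<\infty$, then no strict equilibrium has $e_n=O(r_n)$.
\end{lemma}
\begin{proof}
Suppose that an equilibrium with margin $\eta$ has $e_n\le Cr_n$. Let $W_t=w_0+\cdots+w_t$ and
\[
Q_t=\beta_tW_t+\sum_{u>t}w_u\,\EE[\beta_u\mid H_t].
\]
Since $\beta_t$ is a supermartingale, so is $Q_t$. Also $\EE Q_t\le C\sum_{u\ge0}w_u\,r_{\max\{u,t\}}$, which tends to zero by dominated convergence. Hence $\beta_tW_t\to0$ almost surely.

Fix $N$, and let $\tau$ be the first agent after $N$ who uses her signal. She exists almost surely by Fact 1. Let $h$ be the history that she sees, let $\mu=\mu_{\tau-1}$, and let
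\[
X_\theta=\EE_\theta\Big[\sum_{k\ge0}w_k\one\{a_{\tau+k}\ne\theta\}\ \Big|\ h\Big].
\]
We claim that
\begin{equation}\label{eq:stake}
2\eta\delta^3\le\mu(1-\mu)(X_0+X_1).
\end{equation}
We may assume that $X_0$ and $X_1$ are finite. Nobody mixes in a strict equilibrium, so her two signals lead to different actions. Each action then has probability at least $\delta$ in each state, and conditioning on it raises $X_\theta$ to at most $X_\theta/\delta$. So the advantage of action $1$ is an affine function of $\nu$ whose slope is at most $(X_0+X_1)/\delta$ in absolute value. It is at least $\eta$ after one signal and at most $-\eta$ after the other. By Bayes' rule, the two private beliefs differ by at most $\mu(1-\mu)/\delta^2$. This proves~\eqref{eq:stake}.

Split the sum defining $X_\theta$ at $k=\tau$. If $k>\tau$, then $t=\tau+k$ satisfies $t>2N$ and $w_k\le w_{\lfloor t/2\rfloor}$. Therefore
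\[
\mu(1-\mu)(X_0+X_1)\le2\beta_{\tau-1}W_\tau+\EE[Y_N\mid h],\qquad
Y_N=\sum_{t>2N}w_{\lfloor t/2\rfloor}\one\{a_t\ne\theta\}.
\]
As $N\to\infty$, the first term tends to zero almost surely, because $W_\tau\le2W_{\tau-1}$. The second has expectation $\EE Y_N\le2C\sum_{u\ge N}w_ur_u\to0$. This contradicts~\eqref{eq:stake}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:strict}]
Combine Lemmas~\ref{lem:det} and~\ref{lem:nostrict}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that the weights are summable. If the first $1$ in a pattern is at position $i$, then monotonicity gives
\[
\sum_kw_kx_k\le w_1+\sum_{j\ge1}w_jx_{i+j}.
\]
Conditioning on $i$, we get $V(x)\le w_1+R(x)$. So $\Lambda(w)\le w_1<1$, and Lemma~\ref{lem:no} applies.

Suppose that they are not summable. Then $r_n=1/W_n\ge1/(n+1)$ decreases to zero. The series $\sum_nw_n/W_n$ diverges, since its terms with $m<n\le m'$ add up to at least $1-W_m/W_{m'}$. Lemma~\ref{lem:det} gives a deterministic equilibrium with $e_n=O(1/W_n)$, and Lemma~\ref{lem:fast} gives an equilibrium with $e_n=O(1/n)$.
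\end{proof}

\section{Finite Horizons}

Suppose that $w_k=0$ for $k>K$, and that $\Lambda(w)\ge1$. Truncating a pattern to length $K$ preserves $V$ and does not increase $R$. For patterns of length $K$, the condition $R(x)\le z$ is closed in $z$ and the law of $x$, as one sees by multiplying each conditional expectation by the probability of its prefix. By compactness, the supremum defining $\Lambda(w)$ is attained. Fix a pattern $x$ of length $K$ with
\begin{equation}\label{eq:pattern}
V\ge1+R,\qquad\text{where } V=V(x),\ R=R(x).
\end{equation}

Call the public log-odds $L$ \emph{unsettled} if $-\ell_1<L<\ell_0$. Otherwise they are \emph{settled}, and the more likely state $c$ is a best guess after either signal. In \emph{classical play}, agents reveal while the belief is unsettled and play $c$ once it is settled.

To \emph{run the pattern} after agent $n$ means that agent $n+k$, for $1\le k\le K$, is told to play $1-c$ if $x_k=1$ and $c$ if $x_k=0$. The bit $x_k$ is drawn by the coin of date $n+k$, from its conditional law given $x_1,\ldots,x_{k-1}$. Let $D=2K+1$ and $A=D/(1-\rho)$. The protocol is as follows.
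\begin{itemize}
\item If the belief is unsettled, the agent reveals.
\item If a pattern is running, the agent does as she is told. If she is told to play $1-c$ and refuses, a fresh pattern is run after her in place of the old one.
\item If the belief is settled and the previous $K$ agents were all idle, the coin makes agent $n$ an \emph{experimenter} with probability $\min\{1,A/n\}$. An experimenter reveals. If her action is $c$, the next coin starts the pattern after her with probability $1/V$.
\item Any other agent is \emph{idle} and plays $c$.
\end{itemize}
Disobedience by an agent who is told to play $c$ is ignored. Patterns run only at settled beliefs, since a report of $c$ leaves the belief settled.

\begin{lemma}\label{lem:finite}
This protocol is an equilibrium with $e_n=O(1/n)$.
\end{lemma}

The main step concerns the value of a report that is followed by classical play.

\begin{lemma}\label{lem:classical}
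Suppose that an agent with private belief $\nu$ is expected to reveal, and that classical play follows her action for some number of steps.
\begin{enumerate}
\item If she reports truthfully, each of these successors is correct with probability at least $\max\{\nu,1-\nu\}$.
\item If she has signal $1$ and reports $0$, and the resulting public log-odds exceed $-\Delta$, then each of them is correct with probability at most $\nu$.
\end{enumerate}
The second claim also holds with the states exchanged.
\end{lemma}
\begin{proof}
After a truthful report, each successor makes a best guess given information that includes everything the agent knows. This is at least as good as any constant guess.

After the false report, the true log-odds given her signal and all later reports exceed the public log-odds by $\Delta$. The public log-odds move only when they exceed $-\ell_1$, and then fall by at most $\ell_0$. So they remain above $-\Delta$, and the true log-odds remain positive. Each successor's action is a function of the reports up to and including her own date. Given these reports the best guess is always $1$, which is correct with probability $\nu$.
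\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:finite}]
An agent who is told to play $c$ affects nobody else, and $c$ is a best guess for her. Every other agent is not idle, so there is no experimenter among the $K$ successors she cares about. There are three cases.
\begin{enumerate}
\item \emph{The belief is unsettled.} Classical play follows. By symmetry suppose that $s_n=1$, so that $\nu>\frac12$. A lie leads to log-odds $L-\ell_0>-\Delta$. By Lemma~\ref{lem:classical}, the truth is at least as good for every successor, and it is better for the agent herself.

\item \emph{The agent is told to play $1-c$ in a pattern.} By symmetry suppose that $c=1$, so that $\nu\ge\frac12$. Measure her loss against the outcome in which everyone plays $1$. Obeying costs at most $(2\nu-1)(1+R)$, and refusing costs $(2\nu-1)V$. By~\eqref{eq:pattern} she is willing to obey.

\item \emph{The agent is an experimenter.} Again take $c=1$ and measure her loss in the same way. Playing $1$ costs $(2\nu-1)\cdot\frac1V\cdot V=2\nu-1$. Playing $0$ costs $2\nu-1$ through her own action, and is followed by classical play from log-odds $L-\ell_0\ge0$. By Lemma~\ref{lem:classical}, this continuation is at least as good as everyone playing $1$ when $s_n=0$, and at most as good when $s_n=1$. So she is willing to reveal.
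\end{enumerate}

We turn to the error. On the path of play, agent $n$ is an experimenter or belongs to a pattern with probability at most $(K+1)A/(n-K)$. Otherwise she makes a best guess, and errs with conditional probability at most $\beta_{n-1}$. If none of the agents $t+1,\ldots,t+2K$ reveals, then any running pattern ends by date $t+K$ and the next $K$ agents are idle. Agent $t+D$ then experiments with probability $\min\{1,A/(t+D)\}$. So Fact 3 gives $e_n=O(1/n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Lemmas~\ref{lem:no} and~\ref{lem:finite} give the threshold and the rate.

Now consider a deterministic equilibrium. Given a history and $a_n$, each event $\{a_{n+k}=1\}$ with $1\le k\le K$ is determined by the next $K$ signals. Its probability in state $1$ therefore lies in a finite set that depends only on $K$ and $q_1$. So the advantage of action $1$ in state $1$ has the form
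\[
G_1=1+\sum_{k=1}^Kc_kw_k,
\]
where $(c_1,\ldots,c_K)$ ranges over a fixed finite set. If $w$ avoids the finitely many hyperplanes on which such an expression vanishes, then $|G_1|$ is bounded away from zero. The advantage $G_0$ in state $0$ satisfies $|G_0|\le\sum_kw_k$. When the public belief is close enough to $1$, the advantage $\nu G_1+(1-\nu)G_0$ thus has the sign of $G_1$ after both signals. Every such agent ignores her signal, and learning fails by Fact 1.
\end{proof}

\begin{thebibliography}{99}

\bibitem{abreu}
Dilip Abreu.
\newblock On the theory of infinitely repeated games with discounting.
\newblock {\em Econometrica}, 56(2):383--396, 1988.

\bibitem{adlo}
Daron Acemoglu, Munther~A. Dahleh, Ilan Lobel, and Asuman Ozdaglar.
\newblock Bayesian learning in social networks.
\newblock {\em The Review of Economic Studies}, 78(4):1201--1236, 2011.

\bibitem{abhj}
Philippe Aghion, Patrick Bolton, Christopher Harris, and Bruno Jullien.
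\newblock Optimal learning by experimentation.
\newblock {\em The Review of Economic Studies}, 58(4):621--654, 1991.

\bibitem{ak}
S.~Nageeb Ali and Navin Kartik.
\newblock Herding with collective preferences.
\newblock {\em Economic Theory}, 51:601--626, 2012.

\bibitem{ab}
David Austen-Smith and Jeffrey~S. Banks.
\newblock Information aggregation, rationality, and the Condorcet jury theorem.
\newblock {\em American Political Science Review}, 90(1):34--45, 1996.

\bibitem{banerjee}
Abhijit~V. Banerjee.
\newblock A simple model of herd behavior.
\newblock {\em The Quarterly Journal of Economics}, 107(3):797--817, 1992.

\bibitem{bhw}
Sushil Bikhchandani, David Hirshleifer, and Ivo Welch.
\newblock A theory of fads, fashion, custom, and cultural change as informational cascades.
\newblock {\em Journal of Political Economy}, 100(5):992--1026, 1992.

\bibitem{bha}
Ilai Bistritz, Nasimeh Heydaribeni, and Achilleas Anastasopoulos.
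\newblock Do informational cascades happen with non-myopic agents?
\newblock arXiv:1905.01327, 2019.

\bibitem{bhj}
Florian Brandl, Wanying Huang, and Atulya Jain.
\newblock On the inefficiency of social learning.
\newblock arXiv:2602.08812, 2026.

\bibitem{bh}
Jean Bretagnolle and Catherine Huber.
\newblock Estimation des densit\'es: risque minimax.
\newblock {\em Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, 47:119--137, 1979.

\bibitem{chen}
Xiaoyu Chen.
\newblock Comment on ``Bayesian learning in social networks'': Social learning with bounded beliefs.
\newblock arXiv:2612.33492, 2026.

\bibitem{cht}
Yu Cheng, Wade Hann-Caruthers, and Omer Tamuz.
\newblock A deterministic protocol for sequential asymptotic learning.
\newblock arXiv:1802.06871, 2018.

\bibitem{dot}
Kimon Drakopoulos, Asuman Ozdaglar, and John~N. Tsitsiklis.
\newblock On learning with finite memory.
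\newblock {\em IEEE Transactions on Information Theory}, 59(10):6859--6872, 2013.

\bibitem{ev}
Jeffrey~C. Ely and Juuso V\"alim\"aki.
\newblock A robust folk theorem for the prisoner's dilemma.
\newblock {\em Journal of Economic Theory}, 102(1):84--105, 2002.

\bibitem{lr}
Tze~Leung Lai and Herbert Robbins.
\newblock Asymptotically efficient adaptive allocation rules.
\newblock {\em Advances in Applied Mathematics}, 6(1):4--22, 1985.

\bibitem{lp}
George Loewenstein and Drazen Prelec.
\newblock Anomalies in intertemporal choice: Evidence and an interpretation.
\newblock {\em The Quarterly Journal of Economics}, 107(2):573--597, 1992.

\bibitem{mz}
Christoph March and Anthony Ziegelmeyer.
\newblock Altruistic observational learning.
\newblock CESifo Working Paper 5792, 2016.

\bibitem{mclennan}
Andrew McLennan.
\newblock Consequences of the Condorcet jury theorem for beneficial information aggregation by rational agents.
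\newblock {\em American Political Science Review}, 92(2):413--418, 1998.

\bibitem{prss}
Yuval Peres, Mikl\'os~Z. R\'acz, Allan Sly, and Izabella Stuhl.
\newblock How fragile are information cascades?
\newblock arXiv:1711.04024, 2017.

\bibitem{pp}
Edmund~S. Phelps and Robert~A. Pollak.
\newblock On second-best national saving and game-equilibrium growth.
\newblock {\em The Review of Economic Studies}, 35(2):185--199, 1968.

\bibitem{piccione}
Michele Piccione.
\newblock The repeated prisoner's dilemma with imperfect private monitoring.
\newblock {\em Journal of Economic Theory}, 102(1):70--83, 2002.

\bibitem{rubinstein}
Ariel Rubinstein.
\newblock Equilibrium in supergames with the overtaking criterion.
\newblock {\em Journal of Economic Theory}, 21(1):1--9, 1979.

\bibitem{ss}
Lones Smith and Peter S{\o}rensen.
\newblock Pathological outcomes of observational learning.
\newblock {\em Econometrica}, 68(2):371--398, 2000.

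\bibitem{sst}
Lones Smith, Peter~Norman S{\o}rensen, and Jianrong Tian.
\newblock Informational herding, optimal experimentation, and contrarianism.
\newblock {\em The Review of Economic Studies}, 88(5):2527--2554, 2021.

\bibitem{sugano}
Tohya Sugano.
\newblock Social learning on deterministic networks.
\newblock arXiv:2612.21919, 2026.

\end{thebibliography}

\end{document}
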